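# Billiards with Randomly Distributed Hard Scatterers: GOE Correlations in Long Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Stöckmann obtained the level correlations of a billiard with random scatterers after replacing its wave functions by Gaussian variables and its spectrum by that of a random matrix. We make neither replacement. We consider the Dirichlet Laplacian in a rectangle with finitely many fixed, hard, strictly convex scatterers near one end. They obey an explicit asymmetry condition, which discs at random positions satisfy almost surely. We prove that the local level statistics converge to those of the Gaussian Orthogonal Ensemble (GOE) when first the length of the rectangle and then the energy tend to infinity. One disc is enough, so the desymmetrized Sinai billiard is included. The proof rests on a universality theorem for a deterministic symmetric unitary matrix with random phases. Only a positive fraction of its rows has to be spread out. The other entries may be of order one and are subject only to an irreducibility condition.

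## 1. Introduction

Bohigas, Giannoni and Schmit [1] conjectured that a chaotic billiard without geometric symmetries has the level statistics of the GOE. Their evidence came from the Sinai billiard, a square with a hard disc removed. Stöckmann [2] and Guhr and Stöckmann [3] studied billiards with many randomly distributed point scatterers. They replaced the wave functions at the scatterers by Gaussian variables, following Berry [4], and the average over the shape by an average over Gaussian Hermitian matrices. Ref. [3] solves the resulting model exactly and finds random matrix correlations in the bulk. This leaves open whether scatterers produce such correlations when no random matrix is put in.

Local GOE statistics have been proved for weak disorder in long boxes [5], for Anderson models in dimension at least three with disorder tending to zero [6], and for random regular graphs [7]. A general criterion is given in Ref. [8], and smoothed statistics of randomly perturbed chaotic systems are treated in Ref. [9]. These models have a growing number of random parameters. A single point scatterer leads to other statistics [10]. We know of no proof in the literature for a Sinai billiard, in any limit.

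We prove the GOE limit for a fixed configuration of smooth convex scatterers, under an asymmetry condition, when the rectangle is stretched before the energy is sent to infinity. Only the energy is averaged. The conjecture for a rectangle of fixed length is not proved here.

The starting point is scattering quantization [11]. The levels are determined by the scattering matrix $S$ of the obstacles and by the phases which the modes acquire along the rectangle. Bogomolny [12] assumed such phases to be independent in his study of the barrier billiard. In a long rectangle they become independent, as they do for quantum graphs [13]. One arrives at the ensembles of Tanner [14], for which random matrix statistics have been argued by supersymmetry under a spectral gap condition [15].

The particular difficulty of a Sinai billiard is that many rays miss the scatterers. They and the forward diffraction peak give $S$ a band of entries of order one. Together with the phases, this band is a one-dimensional disordered system with no small parameter. Steep rays, however, always hit a scatterer. We show that the rows of $S$ which belong to them suffice to force GOE statistics on the whole spectrum.

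We eliminate one mode at a time, using the reduction maps of Ref. [16]. This is a discrete relative of the resolvent flow of Ref. [17]. The quantities followed in Appendix A have counterparts in Ref. [6] and in the work of OpenAI described there. Matrix martingales were applied to Gaussian elimination in Ref. [18], and the Gaussian limit in Section 4.1 is in the spirit of Ref. [19]. The passage from eigenphases to levels was studied for graphs in Ref. [20].

Section 2 defines the models and states the results. Section 3 reduces the matrix problem to one with small entries, and Section 4 derives the correlations. Section 5 returns to the billiard. Two estimates are proved in the appendices.

## 2. The Model and its Unitary Counterpart

The billiard is defined in Section 2.1 and the matrix model in Section 2.2. Section 2.3 collects the identities for eliminating a mode. The constants $c,C>0$ may change from line to line.

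### 2.1 Setup of the Model

Fix $R>1$ and a nonempty finite family of compact convex scatterers in $\{x<-1\}$. Each has a $C^\infty$ boundary of positive curvature and meets $(-R,\infty)\times(0,\pi)$. Their images under reflections in the walls $x=-R$, $y=0$, $y=\pi$ are assumed pairwise disjoint or identical. Thus a wall may cut a scatterer along an axis of symmetry. We impose the following condition.

**(A)** Among the points of the scatterers with $0\le y\le\pi$, exactly one, $(x_0,y_0)$, has maximal $x$, and $y_0\ne\pi/2$.

Let $\Omega_\ell$ be $(-R,\ell)\times(0,\pi)$ with the scatterers removed, and let $E_n$ be its Dirichlet eigenvalues. For $E$ uniform in $[0,K^2]$, set
$$\Xi_{K,\ell}=\sum_n\delta_{\ell(E_n-E)/4}.$$
The factor $\ell/4$ is the Weyl density. Let $\mathrm{Sine}_1$ be the bulk limit of the GOE with unit intensity. Let $\mathrm{dist}$ be a metric for convergence in law of point processes in the vague topology.

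**Theorem 1.** *Under condition (A),*
$$\lim_{K\to\infty}\ \limsup_{\ell\to\infty}\ \mathrm{dist}(\Xi_{K,\ell},\mathrm{Sine}_1)=0 .$$

Condition (A) holds almost surely for any number of disjoint discs inside $(-R,-1)\times(0,\pi)$ whose centres have a joint density. It also holds for a quarter disc of any radius less than $\pi$ centred at a corner. Some condition is needed, since a disc on the midline splits the spectrum into two symmetry classes.

### 2.2 Unitary Matrix Model

Let $S$ be a symmetric unitary $M\times M$ matrix, taken from a sequence with $M\to\infty$. Its indices are called channels. Write $P_{ij}=|S_{ij}|^2$ and $P(A,B)=\sum_{i\in A,j\in B}P_{ij}$. Let $\theta_j$ be independent and uniform in $[0,4\pi)$, and put
$$d_j=e^{\mathrm i\theta_j},\qquad D=\mathrm{diag}(d_j),\qquad U(\theta)=D^{1/2}SD^{1/2}.$$
Let $l_j>0$ be weights with $\sum l_j=M$ and $\lim_{t\to\infty}\limsup_M M^{-1}\sum_j l_j1(l_j>t)=0$. We assume:

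**(M1)** For each $\varepsilon>0$ there is $c>0$ such that, for large $M$, $P(A,A^c)\ge cM$ whenever $\varepsilon M\le|A|\le(1-\varepsilon)M$.

**(M2)** There are $c>0$ and sets $I=I_M$ with
$$P(I,I)\ge cM,\qquad \sum_{i\in I,\,j}P_{ij}^2\le M^{1-c},\qquad \lim_{t\to\infty}\limsup_M\frac1M\sum_{i\in I,\,j}P_{ij}1(MP_{ij}>t)=0 .$$

**Theorem 2.** *Under (M1) and (M2), the real roots $\xi$ of $\det(1-U(\theta+2\pi\xi l/M))=0$, counted with multiplicity, converge in law to $\mathrm{Sine}_1$.*

For fixed $M$ the law of the roots is continuous in $S$. After a negligible perturbation we may therefore assume that no entry of $S$ vanishes.

### 2.3 Closing a Channel

Let $A$ be a set of *open* channels. Impose $b=Sa$, and $a_k=d_kb_k$ for every *closed* channel $k\notin A$. The solution is $a=\Phi^Aa_A$ and $b_A=S^Aa_A$, where $S^A$ is again symmetric and unitary. The result does not depend on the order in which channels are closed. We may therefore choose the next channel using the phases already revealed.

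We drop the superscript $A$ for the current matrix and mark the next one by a prime. Closing $k$ changes the matrix, and any linear combination $v$ of rows of $\Phi$, by
$$S'_{ij}=S_{ij}+\zeta S_{ik}S_{kj},\qquad v'_j=v_j+\zeta v_kS_{kj},\qquad \zeta=\frac{d_k}{1-d_kS_{kk}},\tag{1}$$
for open $i,j\ne k$. With $T_k=1-P_{kk}$,
$$\mathbb E\zeta=\mathbb E\zeta^2=0,\qquad \mathbb E|\zeta|^2=1/T_k,\qquad|\zeta|\le2/T_k.\tag{2}$$
The entries are thus martingales. They are holomorphic in $d_k$, so the logarithm of the norm of any fixed collection of entries is a submartingale. In particular $T_k>0$ almost surely while at least two channels are open. Also $\mathbb E\|v'\|^2=\|v\|^2$, whence
$$\mathbb E\,\Phi^A(\Phi^A)^*=1.\tag{3}$$

Call $v\in\mathbb C^A$ *real* if $S^A\bar v=v$. The real vectors form a Euclidean space whose orthonormal bases are unitary bases of $\mathbb C^A$. Substituting $\zeta(\bar d_k-S_{kk})=1$ in (1) shows that real vectors stay real and obey
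$$\langle v',w'\rangle=\langle v,w\rangle+2\,\mathrm{Re}(\zeta v_kw_k).\tag{4}$$
The same substitution shows that $v_x=d_x^{-1/2}\Phi_x$ is real for closed $x$, where $\Phi_x$ is row $x$ of $\Phi$.

Let $V$ have the rows $v_x$, and put $g^A=(1+U_{A^cA^c})(1-U_{A^cA^c})^{-1}$. Unitarity and block inversion give
$$\mathrm{Re}\,g_{xy}=\langle v_x,v_y\rangle,\qquad g'_{xy}=g_{xy}+2\zeta v_{xk}v_{yk},\qquad g^\emptyset_{A^cA^c}=g^A+2V(D_A^{-1}-S^A)^{-1}V^T.\tag{5}$$
Finally, $g^\emptyset_{BB}=(1+U^B)(1-U^B)^{-1}$, where $U^B=D_B^{1/2}S^BD_B^{1/2}$.

## 3. Reduction to a Matrix with Small Entries

We close the channels outside $I$ in Section 3.1 and a few exceptional ones in Section 3.2. Section 3.3 shows that the closed channels trap no appreciable part of the spectrum.

### 3.1 Closing the Uncontrolled Block

Fix a small absolute constant $0<\gamma\le1/200$. We use functions $h\ge0$ with $h(0)=0$, $0\le uh'\le\gamma h$ and $|(u\partial_u)^2h|\le\gamma^2h$, and we write $\phi(u)=uh(u)$. Examples are
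$$u^\gamma,\qquad h_t(u)=\frac{(Mu)^\gamma}{(Mu)^\gamma+t^\gamma},$$
and their positive combinations. We have $h(su)\le s^\gamma h(u)$ for $s\ge1$. The Hessian of $z\mapsto\phi(|z|^2)$ is at most $2(1+5\gamma)h(|z|^2)$. Taylor's formula and (2) give
$$\mathbb E\,\phi(P'_{ij})\le\phi(P_{ij})+(1+5\gamma)\frac{P_{ik}P_{kj}}{T_k}\,h\Big(2P_{ij}+\frac{8P_{ik}P_{kj}}{T_k^2}\Big).\tag{6}$$

**Lemma 1.** *If $h(1)\le1$ and $0<\tau\le1/2$, then for every nonempty $I$,*
$$\mathbb E\sum_{i,j\in I}\phi(P^I_{ij})\le e^{C\tau^{-\gamma}\log(1/\tau)}\sum_{i\in I,\,j}\phi(P_{ij})+C\tau M .$$

*Proof.* Call an open channel $k\notin I$ active until the first time that $T_k<\tau$. While at least $\tau M$ channels are active, close one of them, chosen uniformly. Let $W$ be the sum of $\phi(P_{ij})$ over $i\in I$ and open $j$. Distinguishing whether $P_{ik}\le T_kP_{ij}$ or not, we find
$$P_{ik}\,h(2P_{ij}+8P_{ik}/T_k)\le CT_k\phi(P_{ij})+CT_k^{-\gamma}\phi(P_{ik}).$$
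Insert this in (6) and sum, using that $P$ is doubly stochastic. With $n$ active channels, one step multiplies the conditional mean of $W$ by at most $1+C\tau^{-\gamma}/n$. Since $n$ strictly decreases, the product of these factors is bounded by the stated exponential.

Each $T_k$ is a supermartingale. When we stop, the sum of $T_k$ over the open channels outside $I$ therefore has mean at most $2\tau M$. This sum bounds $|I|-\|S_{II}\|_{HS}^2$. Closing those channels adds a centred matrix to $S_{II}$ and makes it unitary, so the added matrix has mean square norm at most $2\tau M$. Finally, use $\phi(|z+w|^2)\le C\phi(|z|^2)+C|w|^2$ for $|w|\le2$. ∎

### 3.2 Removing Exceptional Rows

Call a symmetric unitary matrix of size $m$ *$\kappa$-regular* if its entries are at most $(\log m)^{-20}$ in modulus and the second largest eigenvalue of $P$ is at most $1-\kappa$.

**Proposition 2.** *Assume (M2). One can replace $I$ by a subset of size at least $cM$ with the following property. For each $\eta>0$ there are $\kappa>0$ and an adapted closing rule whose final open set $G\subset I$ satisfies, for large $M$,*
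$$\mathbb P\big(|I\setminus G|\le\eta M\text{ and }S^G\text{ is }\kappa\text{-regular}\big)\ge1-\eta .$$

*Proof.* By (M2), the pairs in $I$ with $P_{ij}\ge c/M$ form a graph with at least $cM^2$ edges. Let $e(\cdot)$ count edges, and replace $I$ by a subset maximizing $e(I)/|I|^{3/2}$. Then $|I|\ge cM$. If $A\subset I$ and $s=|A|/|I|\le1/2$, maximality gives
$$e(A,I\setminus A)\ge e(I)\big(1-s^{3/2}-(1-s)^{3/2}\big)\ge c_0M|A|.\tag{7}$$
We may assume $\eta<c_0/2$.

Close all channels outside $I$. Take $h(u)=8h_t(u)+(\log M)^{80}u^\gamma$, and write $W_k=\sum_j\phi(P_{kj})$ and $W=\sum_kW_k$. Apply Lemma 1 to $h_t$, with $\tau$ small and then $t$ large. Apply it also to $u^\gamma$ with $\tau=(\log M)^{-81}$. In the second case the exponential is $M^{o(1)}$, and the initial sum is at most $M^{1-c\gamma}$ by Hölder's inequality. Thus $\mathbb EW\le\eta^2M/4$ for a fixed $t$ and large $M$.

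Now close a channel with maximal $W_k$, and repeat as long as this maximum exceeds one. Let $W_k^\circ=W_k-\phi(P_{kk})$. Deleting row and column $k$ lowers $W$ by $W_k+W_k^\circ$. For the remaining entries use (6) and
$$a\,h(b)\le\phi(a)+\gamma\phi(b),\qquad a=P_{kj},\quad b=2P_{ij}+8P_{kj}/T_k .$$
This inequality follows from $h(b)-h(a)\le\gamma h(b)\log(b/a)$ for $b>a$. Moreover $\sum_{j\ne k}\phi(P_{kj}/T_k)\le CW_k$. That is clear if $T_k\ge1/2$, and otherwise the sum is at most $h(1)\le C\phi(P_{kk})$. Since $W_i\le W_k$ for all $i$, the remaining entries gain at most $(1+5\gamma)(W_k^\circ+C\gamma W_k)$ in mean.

For small $\gamma$, each step therefore lowers the mean of $W$ by at least $1/2$. Hence $\mathbb E|I\setminus G|\le\eta^2M/2$. At the end all $W_k\le1$. This gives $P^G_{ij}\le(\log M)^{-40}$. It also shows that the entries above $t/M$ sum to at most $1/4$ in every row of $P^G$. Consequently $P^G(A,G\setminus A)\ge|A|/2$ whenever $|A|\le M/4t$.

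For larger sets, let $Z_{ij}$, $i,j\in I$, be the last value of the entry $S_{ij}$ while both channels are open. Then $\sum|Z_{ij}|^2\le2M$. On the edges of the graph, $\mathbb E\log(M|Z_{ij}|^2)\ge\log c$ by the submartingale property. The expected number of edges with $M|Z_{ij}|^2<c_1$ is thus at most $CM^2/\log(1/c_1)$. Choose $c_1$ so that this number is below $c_0M^2/16t$ with probability at least $1-\eta/2$. If also $|I\setminus G|\le\eta M$, then (7) gives
$$P^G(A,G\setminus A)\ge c_0c_1|A|/4\qquad\text{for }M/4t\le|A|\le|G|/2 .$$
Cheeger's inequality supplies $\kappa$. ∎

### 3.3 Absence of Trapped Waves

**Lemma 3.** *Assume (M1) and $|I|\ge cM$. For every $\varepsilon>0$ there is $t$ such that, for large $M$, some random matrix $\Psi$ satisfies $\|\Psi\|\le t$ and $\mathbb E\|\Phi^I-\Psi\|_{HS}^2\le\varepsilon M$.*

*Proof.* First let $J$ be any set with $|J^c|\ge\varepsilon M$. We approximate those rows $x\notin J$ of $\Phi^J$ for which initially $P(x,J)\ge c$. The rows in $J$ form an identity matrix and need no approximation.

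Close $J^c$ in uniformly random order, and write $f_x=P(x,J)$ for the current matrix. By (1), $\mathbb Ef'_x\ge f_x+P_{xk}f_k$. When $m$ channels of $J^c$ are open, the average of $f_x$ over them therefore increases in mean by at least
$$m^{-1}\,\mathbb E\,f_k(T_k-f_k),$$
with $k$ uniform among them. This average never exceeds one. Hence, for any $\varepsilon'>0$, there is a deterministic $m\in[c(\varepsilon')|J^c|,\varepsilon'|J^c|]$ with $\mathbb Ef_k(T_k-f_k)\le\varepsilon'$.

Divide $J^c$ at random into classes of size $m$, and set $\Psi_x=0$ on the remainder. For $x$ in a class, consider the matrix in which $J$ and that class are open. Close $x$ first and then the rest of the class. By (2) and (3), the row $\Phi^J_x$ differs from $\zeta_xS_{xJ}$ by a vector of conditional mean square $(T_x-f_x)/T_x$.

Put $\Psi_x=\zeta_xS_{xJ}$ if $f_x\ge c'$, and $\Psi_x=0$ otherwise. Each class contributes a matrix of norm at most $2/c'$, and the number of classes is bounded. The mean square error in row $x$ is at most
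$$\mathbb P(f_x<c')+c'^{-2}\,\mathbb Ef_x(T_x-f_x).$$
Since $\log f_x\le0$ is a submartingale, the first term is at most $\log c/\log c'$. Choosing $c'$ and then $\varepsilon'$ makes the total error an arbitrarily small multiple of $M$.

Now put $I_0=I$, and let $I_{n+1}$ consist of $I_n$ and all $x$ with $P(x,I_n)\ge c$. By (M1), for small $c$ these sets reach size $(1-\varepsilon/2)M$ in boundedly many steps. The rows $I_{n+1}$ of $\Phi^I$ equal the rows $I_{n+1}$ of $\Phi^{I_n}$ times the rows $I_n$ of $\Phi^I$. Approximate the first factor as above. By (3), applied conditionally on the phases outside $I_n$, the second factor does not change the mean square error. Then approximate the second factor, by induction and to higher accuracy. The rows never reached cost at most $\varepsilon M/2$ by (3). ∎

## 4. Correlations in the Matrix Model

Section 4.1 identifies the matrix that remains when only a few channels of a regular matrix are open. Section 4.2 converts this into level statistics.

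### 4.1 Convergence to the Circular Ensemble

Recall that $\mathrm{COE}(n)$ is the unique law on symmetric unitary matrices which is invariant under $U\mapsto WUW^T$ for all unitary $W$. Its rescaled eigenphases converge to $\mathrm{Sine}_1$ as $n\to\infty$ [21].

**Proposition 4.** *Fix $\kappa>0$, and let $S$ be any sequence of $\kappa$-regular matrices of size $M\to\infty$.*

*(a) For fixed $n$ and a uniformly random ordered set $B$ of $n$ channels, $U^B$ converges in law to $\mathrm{COE}(n)$.*

*(b) Let $Q$ be deterministic, Hermitian and traceless, with $\|Q\|\le1$. Let $a=\Phi^{\{j\}}$ with $j$ uniform. Then $\langle a,Qa\rangle/M\to0$ in probability.*

We close the channels in uniformly random order, and speak of level $m$ when $m$ remain open. Let $\Pi$ be the projection onto constant vectors, and put
$$\Lambda=\max|S_{ij}|,\qquad P^+_{ij}=S_{ij}^2,\qquad\mu=\max(\|P-\Pi\|,\|P^+\|).$$

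**Lemma 5.** *For large $m_0$ there is an event $\mathcal R(m_0)$, determined at level $m_0$ and of probability at least $1-C/m_0$, with the following property. At all levels $m\ge m_0$ we have $\Lambda\le1/2$ and $\Lambda+\mu\le\epsilon(m,M)$. Here $\epsilon$ is deterministic and tends to zero as $\min(m,M/m)\to\infty$.*

The proof is in Appendix A. Let $\mathcal X$ consist of the first $N$ channels closed, with $N$ fixed.

**Lemma 6.** *For $x,y\in\mathcal X$, any $\varepsilon,s>0$, and a fixed large level $m$,*
$$\limsup_{M\to\infty}\mathbb P\Big(\mathcal R(m),\ \|v_x\|_\infty+|g_{xy}-\delta_{xy}|>m^{-1/2+\varepsilon}\Big)\le C_{\varepsilon,s}m^{-s}.$$

*Proof.* At level $M-N$ we have $g=1+o(1)$ and $\|v_x\|_\infty=o(1)$. Stop when the bounds of Lemma 5 fail, or when $\|v_x\|^2$ or $\|v_y\|^2$ exceeds 2. For either vector let $n_r=\sum_j|v_j|^{2r}$, $r\ge2$. By (1) and (2),
$$m\,\mathbb E(n_r'-n_r)\le-n_r+C_r\sum_{j,k}|v_j|^{2r-2}P_{jk}|v_k|^2+C_r\Lambda^2n_r .$$
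Interpolation gives $\|P-\Pi\|_{\ell^r\to\ell^r}\le2\mu^{2/r}$. By the inequalities of Hölder and Young, the right side is at most
$$(-3/4+C_r\epsilon^{2/r})\,n_r+C_rm^{1-r}.$$
The coefficient is below $-1/2$ unless $m$ or $M/m$ is bounded. Up to the stopping time we therefore have $\mathbb En_r\le C_rm^{1-r}+o(1)(m/M)^{1/2}$. Markov's inequality gives the bound on $\|v_x\|_\infty$.

By (5), the stopped martingales $g_{xy},g_{xx},g_{yy}$ have increments with $r$-th moment at most $C_rm^{-r}+o(1)m^{-1}(m/M)^{1/2}$. Their total variance above a fixed level $m'$ is thus at most $C/m'+o(1)$. Between the levels $m'$ and $m$, Burkholder's inequality bounds their maximal change in $L^r$ by $C_rm^{-1/2}+o(1)$. Let $M\to\infty$ and then $m'\to\infty$. Since $\|v_x\|^2=\mathrm{Re}\,g_{xx}$, these maximal estimates also bound the probability of having stopped. ∎

The next estimate carries information from a high level down to a fixed one. For $\alpha=(\alpha_1,\alpha_2)\neq0$ write $z^\alpha=z^{\alpha_1}\bar z^{\alpha_2}$. At level $m$ define the kernels
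$$Z_\alpha(v,w)=\sum_jv_j^\alpha\,\overline{w_j^\alpha},\qquad Y(v,w)=m^{-2/3}\|v\|^2\|w\|^2,$$
of degrees $|\alpha|$ and 2. Let $\nu$ be a signed measure with finite moments on the real vectors, transported by (1). For a product $H$ of these kernels, put $[H]=\iint H\,d\nu\,d\nu\ge0$. Fix $r$, and let $\mathcal K_m$ be the sum of $[H]$ over all products of degree $r$. In particular, $\mathcal K_m\ge\|\int v^{\otimes r}d\nu\|^2$.

**Lemma 7.** *If $\nu$ is determined at level $m\ge m_0$, then, conditionally on the history to that level,*
$$\mathbb E\big[\mathcal K_{m_0}1_{\mathcal R(m_0)}\big]\le C_{r,\kappa}\,m^{r/3+1/10}\,\mathcal K_m .$$

The proof is in Appendix B.

*Proof of Proposition 4.* (a) Let $\nu$ be the empirical law of $(v_x)_{x\in\mathcal X}$ minus the law of $N^{-1/2}\sum_x\xi_xv_x$, where the $\xi_x$ are independent standard real Gaussians. This description is preserved by (1), which is linear.

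Fix $r$ and take $m=\lfloor N^{1/2r}\rfloor$. As $M\to\infty$ and then $N\to\infty$, the bounds of Lemma 6 hold for all pairs with probability tending to one. For distinct members of $\mathcal X$ they give
$$|Z_\alpha|\le m^{-|\alpha|/2+C\varepsilon},\qquad\|v\|^2=1+O(m^{-1/2+\varepsilon}).$$
Coinciding members contribute $O(1/N)$ to $[H]$. Two independent samples of the Gaussian law obey the same bounds in every $L^s$. Indeed, their coordinates, their inner product and their squared norms have variance $O(m^{-1+2\varepsilon})$, and all moments of a Gaussian polynomial are comparable.

Since $[H]^{1/2}$ is a seminorm in $\nu$, every product with at least one factor $Z_\alpha$ satisfies $[H]\le Cm^{-r/3-1/6+C\varepsilon}$. The product $Y^{r/2}$ satisfies this as well, because $\nu$ has total mass zero. As $1/6>1/10$, Lemma 7 shows that $\int v^{\otimes r}d\nu\to0$ in probability at level $m_0$, on $\mathcal R(m_0)$.

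This holds for every $r$, and the covariances are tight by (3). At level $m_0$, the empirical law of the $v_x$ is therefore asymptotically a centred Gaussian law.

Choose $B$ at random in $\mathcal X$ and condition on everything else. The rows of $V_B$ are asymptotically independent and identically distributed centred Gaussians. So $OV_B$ has asymptotically the law of $V_B$ for each $O\in\mathrm O(n)$. In the last identity of (5), the matrix $(D_A^{-1}-S^A)^{-1}$ is tight because $D_A$ has a uniform overall phase. Moreover $g^A_{BB}\to1$ as $m_0\to\infty$, by Lemma 6.

The law of $U^B$ does not depend on $N$ or $m_0$. Every limit of it is thus invariant under $U\mapsto OUO^T$. By construction it is also invariant under $U\mapsto WUW^T$ for diagonal unitary $W$. These two groups generate $\mathrm U(n)$.

(b) A real vector $e$ at level $M$ is transported to the number $e\cdot a$ at level one. Reality fixes the phase of this number up to sign. In an orthonormal basis of real vectors, only the real part of $Q$ therefore contributes to $\langle a,Qa\rangle$. Diagonalizing it gives
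$$\langle a,Qa\rangle=\sum_i q_i|e_i\cdot a|^2,\qquad|q_i|\le1,\quad\sum_iq_i=0 .$$
For $\nu=M^{-1}\sum q_i\delta_{e_i}$ and $r=2$ we have $[Y]=0$, and every other $[H]$ is at most $1/M$. Since $2/3+1/10<1$, Lemma 7 gives $\mathcal K_{m_0}\to0$ in probability on $\mathcal R(m_0)$. If $A$ is the open set at level $m_0$, then $|\langle a,Qa\rangle|/M\le\mathcal K_{m_0}^{1/2}\|a_A\|^2$ and $\mathbb E\|a_A\|^2=m_0$. Let $M\to\infty$ and then $m_0\to\infty$. ∎

### 4.2 The Level Correlations

*Proof of Theorem 2.* Take $I$ from Proposition 2. A uniform $n$-subset $B$ of $I$ lies in $G$ except with probability $O(n\eta)$, and the phases in $G$ are unrevealed. Since $\eta$ is arbitrary, Proposition 4(a) gives $U^B\to\mathrm{COE}(n)$.

*Equidistribution.* Let $j$ be uniform in $I$, and put $a=\Phi^{\{j\}}$. For $x\ne j$ we have $|a_x|^2=|U^B_{xj}|^2/|1-U^B_{xx}|^2$ with $B=\{j,x\}$. For $x$ uniform in $I$, this variable converges in law. Its mean is one both before and after the limit, so it is uniformly integrable.

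In particular, any $\eta M$ channels of $I$ carry only a small part of $\|a_I\|^2$ in mean. Proposition 4(b), applied to $S^G$, therefore yields
$$\mathbb E\Big|\langle a_I,Qa_I\rangle-\frac{\mathrm{Tr}\,Q}{|I|}\|a_I\|^2\Big|=o(M)\tag{8}$$
for uniformly bounded Hermitian $Q$ depending on the phases outside $I$.

We have $\sum_xl_x|a_x|^2=\langle a_I,Qa_I\rangle$ for the unbounded matrix $Q=(\Phi^I)^*\mathrm{diag}(l)\Phi^I$. By (3), $\mathbb E\,\mathrm{Tr}\,Q=M$. Let $Q_t=\min(Q,t)$ in the sense of functional calculus. Lemma 3 and the assumption on $l$ give $\mathbb E\,\mathrm{Tr}(Q-Q_t)\le\varepsilon M$ for large $t$. By (3), the same bound holds for $\mathbb E\langle a_I,(Q-Q_t)a_I\rangle$.

Changing one phase changes $\Phi^I$ by a matrix of rank at most one, and hence $\mathrm{Tr}\,Q_t$ by at most $2t$. By the Efron–Stein inequality, this trace has variance $O(M)$. Applying (8) to $Q_t$, we obtain
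$$\mathbb E\Big|\frac1M\sum_xl_x|a_x|^2-\frac1{|I|}\|a_I\|^2\Big|\to0 .$$
By uniform integrability, the second average can be estimated from an independent uniform sample $B\subset I$ of size $n$. Thus
$$\lim_{n\to\infty}\limsup_{M\to\infty}\mathbb E\Big|\frac1M\sum_xl_x|a_x|^2-\frac1n\sum_{x\in B}|a_x|^2\Big|=0.\tag{9}$$

*Counting levels.* Let $\vartheta_\alpha\in[0,2\pi)$ be the eigenphases of $U(\theta)$, and set
$$\mathcal N(\theta)=\frac1{2\pi}\Big(\sum_x\theta_x-\sum_\alpha\vartheta_\alpha\Big).$$
The increment of $\mathcal N$ along a path is the signed number of eigenvalues crossing 1.

Consider the analytic set on which $1-U$, with row and column $j$ deleted, is singular. Because $T_x>0$ almost surely, almost every line parallel to a coordinate axis misses this set. It therefore has codimension at least two, and almost every segment of a given direction misses it.

Off this set, crossings occur exactly when $\Theta=\theta_j+\arg S^{\{j\}}$ lies in $2\pi\mathbb Z$. Differentiating (1) and using the reality of $v_x$ gives $\partial\Theta/\partial\theta_x=|a_x|^2$. Averaging the number of crossings over $\theta_j$, we get
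$$\mathbb E|\mathcal N(\theta+w)-\mathcal N(\theta)|\le\frac1{2\pi}\mathbb E\Big|\sum_xw_x|a_x|^2\Big|\qquad(w\in\mathbb R^M).$$

Apply this with $w=2\pi\xi(l/M-1_B/n)$. By (9) and the translation invariance of the phases,
$$\mathcal N(\theta+2\pi\xi l/M)-\mathcal N(\theta)=\mathcal N(\theta+2\pi\xi1_B/n)-\mathcal N(\theta)$$
with probability tending to one as $M\to\infty$ and then $n\to\infty$. This holds jointly for finitely many $\xi$. The left side counts the roots between $0$ and $\xi$. The right side counts the eigenphases of $U^B$ between $-2\pi\xi/n$ and $0$. The convergence of $U^B$ to $\mathrm{COE}(n)$ completes the proof. ∎

## 5. The Billiard

Section 5.1 isolates three properties of the classical motion. Sections 5.2 and 5.3 derive (M1) and (M2) from them. Section 5.4 takes the limit of a long rectangle.

### 5.1 The Classical Scattering Map

More generally, let $\Omega_\infty$ be a connected Lipschitz domain with piecewise $C^\infty$ boundary. Suppose that its part in $x>-1$ is the half strip of width $\pi$ and that the rest is bounded. Put $\Omega_\ell=\Omega_\infty\cap\{x<\ell\}$.

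Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A point $(y,p)\in\mathbb T\times(0,1)$, with $|y|<\pi$, labels the unit speed ray entering $x<0$ at height $|y|$ with vertical velocity $p\,\mathrm{sgn}\,y$. We count the two ends of the section $x=0$ as corners. A ray is *regular* if it returns after finitely many reflections, avoids corners and tangencies, and has an exit label $(y',p')$ with $0<p'<1$. Almost every ray is regular. The map $(y,p)\mapsto(y',p')$ preserves area, and the length $\mathcal L$ of the ray obeys $d\mathcal L=p'dy'-p\,dy$.

We use the following conditions, in which $J_0\subset(0,1)$ is a compact interval.

**(C1)** If $J\subset(0,1)$ is measurable and $p\in J\Leftrightarrow p'\in J$ for almost every ray, then $J$ has measure 0 or 1.

**(C2)** Some regular ray has $p$ and $p'$ in the interior of $J_0$. For small $\delta$, there is a union $\Gamma_\delta\subset\mathbb T\times J_0$ of at most $\delta^{-C}$ rectangles of regular rays, with complement of measure $O(\delta)$, on which the following are at most $\delta^{-C}$:

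- the length and the number of reflections;
- the reciprocals of $p'$, of $1-p'$, of $|\partial_yp'|$, and of the phase space distance to corners and tangencies;
- the derivatives of each fixed order of the reflection and exit data, with $C$ depending on the order.

**(C3)** For a set of $p\in J_0$ of positive measure, $y\mapsto p'(y,p)$ has no period in $(0,2\pi)$.

**Theorem 3.** *The conclusion of Theorem 1 holds for every such domain satisfying (C1)–(C3).*

*Proof that Theorem 3 implies Theorem 1.* Unfold the part $x<0$ by reflections to a torus with disjoint dispersing scatterers. Its billiard flow is ergodic, also when the horizon is infinite [22]. For $J$ as in (C1), the value of $1_J(p)$ at the last passage through the section is an invariant function. This proves (C1).

Next unfold in the horizontal walls only. By (A), the region near the line $x=x_0$ meets the scatterers in caps with tips $(x_0,\pm y_0+2\pi n)$. All tips have the same radius of curvature $\rho$. Write $p=\cos\beta$ and $p'=\cos\beta'$, with $\beta$ small. Once the ray has crossed $x=x_0$, it cannot pass the height of a tip on its left. It therefore hits a cap at depth $O(\beta)$.

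There are at most two collisions with scatterers. For the reason just given, a second collision occurs before the ray reaches the height of the next tip. Afterwards the ray stays to the right of the tangent at that collision, and this tangent passes to the right of all later caps.

Discard the rays within $\delta$ of a corner or tangency, and those with $p'>1-\delta$. By invariance of the Liouville measure they have measure $O(\delta)$. On the others, each of the two collisions costs a fixed power of $\delta$ in any derivative, and flat reflections are isometries. These bounds persist on squares of side $\delta^C$. A parallel beam diverges after its first collision and stays divergent, which gives $|\partial_yp'|\ge c\sin\beta\sin\beta'$. Rays reflected next to a tip have $p'$ close to $p$. So (C2) holds for any $J_0$ close enough to 1.

Finally, let $u$ be the distance from the point where the ray crosses $x=x_0$ to the next tip. The collision occurs at depth $u\beta(1+o(1))$, so $\rho\beta'^2/8\beta\to u$ as $\beta\to0$. Up to a translation, $u$ is a sawtooth function of $y$ with jumps at $\pm y_0$. If (C3) failed for arbitrarily small $\beta$, the functions $p'$ would have periods in $[2\pi/3,\pi]$, and so would their rescaled limit $u$. This requires $y_0=\pi/2$, contrary to (A). ∎

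### 5.2 A Gaussian Beam Approximation for the Scattering Matrix

Let $E=\omega^2$ with $M<\omega<M+1$, and put $\omega_j=(\omega^2-j^2)^{1/2}$. We use the following facts about waveguides [23]. Outside a closed null set of $\omega$, there are Dirichlet solutions of $(\Delta+\omega^2)\psi_j=0$ in $\Omega_\infty$, for $j\le M$, with
$$\psi_j=\omega_j^{-1/2}e^{-\mathrm i\omega_jx}\sin jy+\sum_{i\le M}S_{ij}\,\omega_i^{-1/2}e^{\mathrm i\omega_ix}\sin iy+O(e^{-cx}).$$
The matrix $S(\omega)$ is symmetric, unitary and analytic. With a constant multiple of the measure $\omega\,d\omega$, the $\psi_j$ resolve the absolutely continuous spectrum.

The Dirichlet heat kernel is dominated by the free one. Hence
$$\int_K^{2K}\sum_j\|\psi_j\|^2_{L^2(x<0)}\,\omega\,d\omega\le CK^2 .$$
From now on $\omega\to\infty$ within the set on which $\sum_j\|\psi_j\|^2_{L^2(x<0)}\le\omega$ and $\omega-M\ge M^{-1/2}$. This set has density one.

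Define wave packets in $\mathbb C^M$, and operators built from them, by
$$(\varphi_{y,j})_i=e^{-(i-j)^2/2\omega-\mathrm i(i-j)y},\qquad\mathrm{Op}(\chi)e_j=\frac1{2\pi}\int_{\mathbb T}\chi(y,j/\omega)\varphi_{y,j}\,dy .$$
Then $\mathrm{Op}(1)=1$. By Parseval's identity, $\|\mathrm{Op}(\chi)e_j\|\le\|\chi(\cdot,j/\omega)\|_{L^2}$.

**Lemma 8.** *Let $(y,p)$, with $p=j/\omega$, range over a fixed compact set of regular rays. Then*
$$(S\varphi_{y,j})_i=b\,e^{\mathrm i(jy+\omega\mathcal L-iy')}e^{-\omega z(i/\omega-p')^2/2}+r_i,\qquad\|r\|\le C_0\omega^{-1/4}.\tag{10}$$
*Here $b\ne0$ and $z$ are smooth in $(y,p)$, $\mathrm{Re}\,z>0$, and $|b|,|z|,1/\mathrm{Re}\,z\le C_0$. The same holds on $\Gamma_\delta$ with $C_0=\delta^{-C}$, provided that $\delta\ge\omega^{-c}$ for a small $c$.*

*Proof.* We use reflected Gaussian beams [24] and keep track of the constants. Consider the complex rays $(y+w,p+\mathrm iw)$, as formal power series in $w$, with initial phase $p(y+w)+\mathrm iw^2/2$. Let $\mathcal J$ be the Jacobian of this family. Along the central ray it is a Jacobi field, and its Wronskian with $\bar{\mathcal J}$ is a nonzero constant. Hence $|\mathcal J|\ge\delta^C$, and the imaginary part of the phase is at least $\delta^C$ times the squared distance from the ray.

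In these coordinates the phase grows by arc length. The transport equations are solved by $A_0=\pm\mathcal J^{-1/2}$ and $A_{n+1}=\frac{\mathrm i}2\mathcal J^{-1/2}\int\mathcal J^{1/2}\Delta A_n$, with a change of sign at each reflection. By (C2), each Taylor coefficient of the phase and the amplitudes is at most $\delta^{-C}$. On a fixed compact set they are bounded.

Truncate at a high fixed order, cut off at distance $\omega^{-2/5}$ from each segment, and correct the small boundary values. This gives a Dirichlet function $u$ in $x<0$ with $\|(\Delta+\omega^2)u\|\le\omega^{-10}$. Expand its Cauchy data at $x=0$ in modes. With suitable normalization, the incoming amplitudes are $\varphi_{y,j}$ and the outgoing amplitudes are the first term of (10). The relative errors are $\delta^{-C}\omega^{-1/2}$, and $\|\varphi_{y,j}\|=O(\omega^{1/4})$. The evanescent components are smaller than any power of $\omega$.

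Green's identity for $u$ and $\psi_i$, with the bound on $\sum\|\psi_i\|^2$, shows that $S$ maps the incoming amplitudes to the outgoing ones up to $O(\omega^{-5})$. ∎

### 5.3 Verification of the Matrix Hypotheses

Write $X\simeq X'$ if $\|X-X'\|^2_{HS}=o(M)$. We first note a consequence of (10). Take a regular ray $(y,p)$ and a neighbourhood $J$ of its $p'$. For a bump function $\chi\ge0$ near that ray, $S\,\mathrm{Op}(\chi)e_j$ is concentrated on $i/\omega\in J$. Pairing it with $Se_j$ gives
$$\sum_{i/\omega\in J}P_{ij}\ge c\qquad\text{for all }j/\omega\text{ near }p.\tag{11}$$

*Condition (M2).* Let $I=\{j:j/\omega\in J_0\}$. Then $P(I,I)\ge cM$ by (11) and (C2). Integrate (10) over the slices of $\Gamma_\delta$. Each slice consists of at most $\delta^{-C}$ intervals on which $|\partial_yp'|\ge\delta^C$. Hence the columns $I$ of $S$ are the sum of two matrices. The first has entries at most $\delta^{-C}\omega^{-1/2}$. The second has squared Hilbert–Schmidt norm at most $(C\delta+\delta^{-C}\omega^{-1/2})M$. Taking $\delta$ to be a small negative power of $\omega$ gives the second condition in (M2). Taking $\delta$ fixed and then letting it tend to zero gives the third.

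*Condition (M1).* Suppose that $P(A,A^c)=o(M)$ along a sequence, and let $f=\mathrm{diag}(1_A)$. Then $fS\simeq Sf$. We show that a subsequence has $|A|/M\to0$ or $1$.

Let $\hat p=\mathrm{diag}(j/\omega)$. By (10), $\|(\hat p-p')S\varphi_{y,j}\|=O(\omega^{-1/4})$ on compact sets of regular rays. Exhausting the regular rays by finite unions of rectangles gives $S^*\hat pS\simeq\mathrm{Op}(p')$. Since $f$ commutes with $\hat p$, it asymptotically commutes with $\mathrm{Op}(p')$. If $c_n(p)$ are the Fourier coefficients of $p'(\cdot,p)$, this implies
$$\sum_j|f_{j+n}-f_j|^2|c_n(j/\omega)|^2=o(M)\qquad\text{for each }n .$$

By (C3), choose an interior point $p_0$ of $J_0$ at which almost every $y$ is regular and $p'$ has no smaller period. The $c_n$ are continuous at $p_0$, and finitely many $n$ with $c_n(p_0)\ne0$ have greatest common divisor one. Therefore $\sum|f_{j+1}-f_j|^2=o(M)$, where the sum runs over $j/\omega$ in a neighbourhood of $p_0$.

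Over this neighbourhood, choose a regular ray with $\partial_yp'\ne0$, and a smooth bump $\chi$ near it. The entries of $\mathrm{Op}(\chi)$ decay rapidly off the diagonal. So $f$ asymptotically commutes with $\mathrm{Op}(\chi)$, and hence with $S\,\mathrm{Op}(\chi)$.

Integrate the main term of (10) against $\chi$. The real part of the exponent has a nondegenerate maximum where $p'=i/\omega$. The imaginary part is stationary there, because $d\mathcal L=p'dy'-p\,dy$. By Laplace's method, the integral has modulus at least $c\omega^{-1/2}$ for $(j/\omega,i/\omega)$ in an open rectangle. The sum of $|f_i-f_j|^2$ over this rectangle is thus $o(M^2)$. After passing to a subsequence, and exchanging $A$ and $A^c$ if necessary, $A$ has density tending to zero on an interval.

Let $J$ be the union of all open intervals on which the density of $A$ tends to zero. If a regular ray has $p'\in J$, then (11) and $P(A,A^c)=o(M)$ imply $p\in J$. Since the scattering map preserves area, $J$ is invariant in the sense of (C1). It is open and nonempty, so it has full measure. Thus $|A|=o(M)$.

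### 5.4 The Limit of a Long Rectangle

*Proof of Theorem 3.* Fix a compact interval of $\omega$ on which $S$ is analytic and $M$ is constant. On the propagating modes, the Dirichlet condition at $x=\ell$ reads
$$\det\big(1+\mathrm{diag}(e^{2\mathrm i\omega_j\ell})S(\omega)\big)=0.\tag{12}$$
No nontrivial linear combination of the $\omega_j$ is constant, since their branch points differ. Let $\omega$ have an absolutely continuous law. By the Riemann–Lebesgue lemma, as $\ell\to\infty$ the phases $2\omega_j\ell$ become independent and uniform modulo $2\pi$, and independent of $\omega$.

Centre the roots of (12) at $\omega$ and rescale them by $(\ell/\pi)\sum_j\omega/\omega_j$. They then converge in law to the process of Theorem 2 with $l_j\propto1/\omega_j$. On our set of density one these weights are admissible, and $\sum_j\omega/\omega_j\sim\pi\omega/2$. The rescaling thus agrees asymptotically with that of $\Xi_{K,\ell}$. By Theorem 2, the assertion holds for the roots of (12).

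It remains to match roots and eigenvalues. On our interval, the number of roots is $\ell/\pi$ times the increment of $\sum_j\omega_j$, up to $O(1)$ as $\ell\to\infty$. This follows by counting the winding of the eigenphases, which increase for large $\ell$. Dirichlet–Neumann bracketing at $x=0$ gives the same count for the eigenvalues.

Each root yields a combination of the $\psi_j$ whose boundary values at $x=\ell$ are $O(e^{-c\ell})$. It therefore lies within $O(e^{-c\ell})$ of some $\sqrt{E_n}$. The limiting root process is stationary with intensity one, and as $\omega\to\infty$ it converges to $\mathrm{Sine}_1$, which is simple and also has intensity one. Hence the fraction of roots below $K$ within $\ell^{-2}$ of another root tends to zero as $\ell\to\infty$ and then $K\to\infty$.

The other roots give distinct eigenvalues. By the count above, these are all but a vanishing fraction of the eigenvalues. So the probability that a bounded window of $\Xi_{K,\ell}$ contains an unmatched root or eigenvalue tends to zero. ∎

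## 6. Summary and Conclusion

Fixed hard convex scatterers satisfying (A) produce GOE level statistics in a rectangle, when first its length and then the energy tend to infinity. No hypothesis on the wave functions or the spectrum is needed. The length of the rectangle takes over the role which the average over shapes has in Refs. [2, 3]. The mechanism requires curvature to spread the rays in one interval of directions. For the other directions, ergodicity is enough, provided that there is no hidden symmetry.

The order of limits is essential to the proof, and we have not estimated how large $\ell$ must be at a given energy. The scatterers also stay in a fixed part of the rectangle. Our results therefore do not address the localization transition proposed in Ref. [3] for a growing number of scatterers.

## Appendix A. Proof of Lemma 5

We use the matrix Freedman inequality [25] in the following form. Suppose a martingale of matrices of size at most $m$ has increments of norm at most $\sigma$, and both predictable quadratic variations have norm at most $\sigma^2$. Then it stays within $\sigma\log^2m$ of its initial value, except with probability at most $2m\,e^{-c\log^2m}$.

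Put $X_i=\sum_jP_{ij}^2$. Suppose that at a large level $m$,
$$\Lambda\le\lambda^3,\qquad\max_iX_i\le\lambda^8,\qquad m^{-1/10}\le\lambda\le(\log m)^{-3}.$$
Close half of the channels. Let $A$ be the open set at an intermediate step, and $s=|A|/m$. We claim that, with probability at least $1-1/m$, the following hold at every step.

1. Each entry has changed by at most $C\lambda^4\log^2m$.
2. We have $X_i\le C_1\lambda^8$. If $\mu$ is initially below an absolute constant, then $X_i\le\lambda^8$ at the end.
3. The norm of $P^+$ is at most $s$ times its initial value, plus $\lambda$. Moreover
$$\|P^A-\Pi\|\le\max_u\frac{s|u|}{1-(1-s)u}+\lambda,$$
where $u$ runs over the eigenvalues of the initial $P$ on the complement of the constants.

Stop when $\Lambda>2\lambda^3$ or some $X_i>C_1\lambda^8$. The first two claims will exclude this.

*Claim 1.* An entry has increments $O(\lambda^6)$ and conditional variances at most $C(P^2)_{ij}/m\le C\lambda^8/m$. Freedman's inequality applies.

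*Claim 3.* Let $\sigma_k=\mathrm{diag}(S_{kj})_{j\ne k}$ and $p_k=(P_{kj})_{j\ne k}$. On the remaining block,
$$P'=P+p_kp_k^T/T_k+\mathcal M_k,\qquad\mathcal M_k=2\,\mathrm{Re}(\zeta\sigma_k\bar S\sigma_k)+(|\zeta|^2-1/T_k)p_kp_k^T,$$
with the real part taken entrywise. The matrix $N_k=\sigma_k\bar S\sigma_k$ satisfies $N_kN_k^*,\,N_k^*N_k\le\Lambda^2\mathrm{diag}(p_k)$. Also $\sum_k\mathrm{diag}(p_k)\le1$ and $\sum_kp_kp_k^T\le1$. The sum $\mathcal M$ of the martingale differences $\mathcal M_k$, extended by zeros, therefore has norm $O(\lambda^3\log^2m)$. The increments of $P^+$ are centred by (2), and their sum obeys the same bound.

Later differences are supported on the channels that are still open. By induction, $1-P^A$ is exactly the Schur complement onto $A$ of $1-P-\mathcal M$, where $P$ is the initial matrix.

Let $F=|P|^{1/2}$. Its rows have squared norm at most $X_i^{1/2}\le\lambda^4$. Hence
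$$\|F(1_A-s)F\|=O(\lambda^2\log^2m)=o(\lambda).$$
This follows from Freedman's inequality for independent sampling. Conditioning on $|A|$ costs at most a factor $m+1$ in probability.

Expand the Schur complement in its Neumann series and use this estimate for each factor $1_{A^c}$. We obtain
$$P^A=1_A\,P(1-(1-s)P)^{-1}1_A+o(\lambda).$$
The constant eigenvector contributes the projection $\Pi$ on $\mathbb C^A$. By the sampling estimate again, restriction to $A$ multiplies the norm of the rest by at most $s$, up to $o(\lambda)$. For $P^+$, use the sampling estimate with $|P^+|^{1/2}$ and $|P^{+*}|^{1/2}$.

*Claim 2.* At level $m'\in[m/2,m]$, expanding the fourth powers gives
$$m'\,\mathbb E(X_i'-X_i)\le-X_i+C(P^3)_{ii}+C\lambda^8X_i,\qquad(P^3)_{ii}\le\mu X_i+1/m'.$$
With $w_j=P_{ij}\bar S_{ij}$, the increment itself is bounded by
$$C\big(P_{ik}^2+|S_{ik}||(Sw)_k|+\lambda^8P_{ik}\big).$$
Since $\|w\|^2\le C\lambda^{14}$, the squares of these bounds sum over $k$ to $O(\lambda^{20})$. The martingale fluctuations, with any bounded deterministic weights, are therefore $o(\lambda^8)$. Gronwall's inequality gives the first assertion. If $\mu$ is small, it stays small by Claim 3. The final value of $X_i$ is then at most $e^{-1/5}\lambda^8+C/m+o(\lambda^8)\le\lambda^8$.

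*Iteration.* By Claim 3, the first halving leaves $\mu\le1-c(\kappa)$. Each later halving replaces $\mu$ by at most $\mu/(2-\mu)+2\lambda$, and within a halving $\mu$ rises by at most $\lambda$. So $\mu$ is small after boundedly many halvings. Initially $X_i\le(\log M)^{-40}$, and during these halvings we take $\lambda=C(\log M)^{-5}$.

Afterwards take $\lambda=\max((\log M)^{-4},m^{-1/10})$. Claim 2 preserves the hypothesis on $X_i$. The changes in Claim 1 sum to less than $\lambda^3/2$ for large $m$, which preserves the hypothesis on $\Lambda$. The recursion gives $\mu\le C(m/M)^c+C\lambda$. The failure probabilities sum to at most $C/m_0$. ∎

## Appendix B. Proof of Lemma 7

Call the maps $v\mapsto(v_j^\alpha)_j$ and $v\mapsto m^{-1/3}\|v\|^2$ *features*. Every product $H$ equals $\langle F(v),F(w)\rangle$ for a tensor product $F$ of features. Thus $[H]=\|\int F\,d\nu\|^2$.

Consider one step with $\Lambda\le1/2$, so that $|\zeta|\le2$, and put $\delta=\Lambda+\mu+m^{-1/6}$. The change of normalization in $Y$ multiplies $[H]$ by at most $1+r/3m+O(m^{-2})$. Apart from this, the increment of each factor of $H$ is a finite sum of terms
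$$c(\zeta)\,\langle L_kF(v),L'_kF'(w)\rangle .$$
Here $c$ is a monomial in $\zeta,\bar\zeta$, the maps $L_k,L'_k$ are linear, and $F,F'$ are tensor products of features with the degree of that factor. Put
$$|L|_2=\Big\|\sum_kL_k^*L_k\Big\|^{1/2},\qquad|L|_\infty=\max_k\|L_k\| .$$
Then $|L\otimes\tilde L|_2\le|L|_2|\tilde L|_\infty$. Take a product of such terms and unchanged factors, integrate it and sum over $k$. By the Cauchy–Schwarz inequality, the result is at most
$$C|L|_2|L'|_2[H_1]^{1/2}[H_2]^{1/2},$$
where $H_1,H_2$ have degree $r$ and $L,L'$ are the tensor products of the maps involved. Up to conjugation and exchange of $v$ and $w$, there are four types of term.

1. The terms $\zeta v_kw_k$ from (4), for $|\alpha|=1$, and the deletions $-v_k^\alpha\overline{w_k^\alpha}$, for $|\alpha|\ge2$. All their norms are at most one.
2. The terms $m^{-2/3}\zeta v_k^2\|w\|^2$ from $Y$. Here $|L|_2\le m^{-1/3}$, $|L'|_\infty=1$ and $|L'|_2=m^{1/2}$.
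3. The terms $\zeta v_k\sum_{j\ne k}S_{kj}v_j^{\alpha-(1,0)}\overline{w_j^\alpha}$, for $|\alpha|\ge2$.<br>Placing $S_{kj}$ in $L'_k$ gives $|L|_2,|L'|_2\le1$ and $|L'|_\infty\le\Lambda$.
4. All other terms. For these, $|L|_2$ and $|L'|_2$ are bounded and one of them is $O(\delta)$.

The last assertion is clear for the terms of $Y$ in which both norms change. The other terms of type 4 have the form
$$v_k^\beta\,\overline{w_k^{\beta'}}\sum_{j\ne k}\sigma_{kj}\,v_j^{\alpha-\beta}\,\overline{w_j^{\alpha-\beta'}},\qquad|\sigma_{kj}|=|S_{kj}|^n,\quad n=|\beta|+|\beta'|\ge2 .$$
If one vector appears with both indices, place $\sigma$ with the other vector. This gives the bounds $1$ and $\Lambda^{n-1}$. If neither vector appears with the index $j$, use $\sum_j|\sigma_{kj}|\le\Lambda^2$.

There remains the case $\beta=\alpha$, $\beta'=0$, in which $|L|_2=1$ and $|L'|_2=\|\sigma\|$. For $n\ge3$ this norm is at most $\Lambda$ by Schur's test. For $n=2$, the matrix $\sigma$ is $P^+$, its conjugate, or $P$, with the diagonal removed. It is therefore $O(\delta)$, apart from a summand $\Pi$ in the last case. That summand produces $\|w\|^2/m$, which is $m^{-2/3}$ times a feature. It has $|L'|_2=m^{-1/6}$.

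Now expand the increment of $H$ and average over $d_k$.

- Any product containing a term of type 4 contributes $O(\delta)\mathcal K_m$ to the sum over $k$.
- If just one factor changes, by a term of another type, then either the mean is zero or the term is a deletion. A deletion contributes $-[H]\le0$.
- A product of two or more terms, all of type 2, gains at least $m^{-2/3}m^{1/2}\le\delta$.
- A term of type 2 or 3, multiplied by a further term of type 1 or 3, gains $m^{-1/3}$ or $\Lambda$. Here we use the norms $|\cdot|_2$ on the further term.
- In a product of two or more terms of type 1, the coordinates at $k$ merge into a single feature. Then $H_1$ and $H_2$ have fewer factors than $H$.

Writing $|H|$ for the number of factors, we conclude that
$$m\,\mathbb E\big([H]'-[H]\big)\le\frac r3[H]+C\sum_{|H_1|<|H|}[H_1]+C\delta\,\mathcal K_m .$$
Put $\tilde{\mathcal K}_m=\sum_Hb^{-|H|}[H]$ with $b=b(r)$ large. This is comparable to $\mathcal K_m$, and
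$$\mathbb E\tilde{\mathcal K}_{m-1}\le\Big(1+\frac{r/3+1/20+C_r\delta}{m}\Big)\tilde{\mathcal K}_m .$$
While the bounds of Lemma 5 hold, $\delta$ is bounded, and $C_r\delta\le1/20$ unless $m$ or $M/m$ is bounded. Multiplying over the levels proves the lemma. ∎
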